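# Tracking treatment effect heterogeneity with few base estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**
To track heterogeneous treatment effects (HTE) over $T$ rounds of an evolving environment, one runs about $\log T$ gradient descents with different learning rates and combines them. The same design is standard in non-stationary online convex optimization. We determine what can be achieved with fewer base estimators. We consider all deterministic methods that store $k$ vectors and update them by linear combination with the current covariate vector, with no restriction on how the coefficients are computed. In dimension $d\ge 3k+2$, every such method is matched, at all path lengths $P_T$ simultaneously, by an ensemble of $k$ gradient descents with fixed learning rates up to a factor $O(k^{3/2})$, and by an ensemble of $2k$ up to a constant. For fixed $k$, the smallest achievable ratio of dynamic regret to $\sqrt{T(1+P_T)}$ is therefore $\Theta(T^{1/(4k+2)})$. A constant ratio takes $\Theta(\min\{d,\log T\})$ vectors. Randomization changes the answer: when the environment does not react to the learner, $O(\log\log T)$ base estimators attain expected dynamic regret $O(\sqrt{T(1+P_T)})$.

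**Keywords** Heterogeneous treatment effects · Evolving environments · Online ensemble · Dynamic regret · Lower bounds

## 1 Introduction

The effect of a treatment can change while data are being collected, at a speed that is not known in advance. Qin et al. (2024) formulated this as the online HTE estimation problem. Their method, ETHOS, has dynamic regret $O(\sqrt{T(1+P_T)})$, where $P_T$ is the path length of the comparator sequence. This is the optimal dimension-free rate. ETHOS handles the unknown speed by maintaining $\Theta(\log T)$ base estimators, one for each learning rate on a geometric grid. Its authors list methods with fewer base estimators as a direction for future work.

The question reaches beyond causal inference, because online ensembles are the standard tool for non-stationary online learning (Hazan & Seshadhri, 2009; Zhang et al., 2018; Zhao et al., 2024). It is not evident that they are needed. A single estimator might watch its errors, raise its learning rate after a change, and lower it afterwards. A few estimators might be restarted, merged, or moved to whichever time scales currently matter. For adaptation to unknown curvature, logarithmically large ensembles have recently turned out to be avoidable (Asgari, 2026).

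We study a class of methods that contains all of these designs. A *$k$-vector method* stores $k$ vectors. In each round it submits a linear combination of them, and then replaces them by linear combinations of themselves and the new covariate vector. The coefficients may be arbitrary functions of the entire history.

Our main result is that this freedom gives no essential advantage over fixed learning rates. An ensemble with a set $\mathcal H$ of learning rates has regret at most a constant times

$$
\Phi_{\mathcal H}(P)\triangleq\min\Big\{T,\ \min_{\eta\in\mathcal H}\Big(\eta T+\frac P\eta\Big)\Big\}\tag{1}
$$

at path length $P\ge1$. We show that every deterministic $k$-vector method has $k$ implicit learning rates. More precisely, there is a set $\mathcal H$ of size at most $k$ such that the worst-case regret of the method is $\Omega(k^{-3/2}\Phi_{\mathcal H}(P))$ for every $P\in[1,T]$.

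This paper makes three contributions.

1. We characterize the regret achievable with $k$ stored vectors (Theorem 5). The exact price of a small ensemble is the factor $T^{1/(4k+2)}$, so the ensemble size of ETHOS is optimal in order (Corollary 6).
2. We give a randomized method that attains the optimal rate with $O(\log\log T)$ base estimators in non-reactive environments (Theorem 4). This is exponentially fewer than deterministic methods need in the same environments.
3. We extend the lower bound to interval regret and to strongly convex losses. In particular, the number of experts used by Lu and Hazan (2022) is optimal among deterministic $k$-vector methods (Corollary 9).

Section 2 reviews earlier work, and Sect. 3 defines the problem and the class of methods. Section 4 presents two algorithms. Section 5 proves the upper and lower bounds, Sect. 6 treats other performance measures, and Sect. 7 concludes.

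## 2 Related work

Zinkevich (2003) introduced dynamic regret and analyzed gradient descent with a fixed learning rate. Zhang et al. (2018) obtained the optimal rate for unknown $P_T$ by ensembling $O(\log T)$ rates, and Qin et al. (2024) brought this approach to HTE estimation. Later refinements also use at least logarithmically many learners (Cutkosky, 2020; Jacobsen & Cutkosky, 2022; Zhao et al., 2024). So do the classical methods for interval regret (Hazan & Seshadhri, 2009; Daniely et al., 2015). Wang et al. (2026) clarify how the two measures are related.

Two works address the cost of the ensemble directly. Zhao et al. (2025) reduce the number of projections per round to one while keeping $O(\log T)$ base learners. Lu and Hazan (2022), the work closest to ours, obtain regret $O(\sqrt{\log T}\,|I|^{(1+\alpha)/2})$ on every interval $I$ with $O(\alpha^{-1}\log\log T)$ experts. They also show that the recursion used in their analysis cannot give more. That limitation concerns one proof technique. We know of no earlier lower bound on ensemble size that allows arbitrary adaptive management of the learners. Our randomized method has their ensemble size without a polynomial loss, for dynamic regret in non-reactive environments.

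Linear-span models are classical in optimization lower bounds (Nesterov, 2004; Arjevani et al., 2016), and their connection with rotation invariance is well known (Warmuth & Vishwanathan, 2005). Playing orthogonally to the learner is also a standard device. See Abernethy et al. (2008) and, for learners that store few examples, Dekel et al. (2008). Our new step is to run many time scales at once and prove that they cannot share stored directions. A separate literature counts memory in bits, for example in the experts problem (Peng & Rubinstein, 2023).

Our randomized method builds on the idea of Cheung et al. (2019) of choosing a tuning parameter block by block with a bandit algorithm. We add a second learner in each block, which lets us clip the bandit's rewards and keep the optimal rate.

## 3 Problem setup

We use the protocol of Qin et al. (2024). In round $t=1,\dots,T$:

1. The learner submits a parameter $\theta_t\in\Theta$.
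2. The environment draws covariates $x_t$, a treatment $w_t\in\{-1,1\}$ and an outcome $y_t$ from a distribution $\mathcal D_t$. It reveals them together with $p_t=\Pr(w_t\mid x_t)$.

The distribution $\mathcal D_t$ may depend on earlier examples and on the submitted parameters. The environment is *non-reactive* if it does not depend on the submitted parameters.

Let $\tau_t(x)=\mathbb E[Y_t(1)-Y_t(-1)\mid X_t=x]$ be the treatment effect under $\mathcal D_t$. We work with linear estimators, whose loss is $f_t(\theta)=\frac12\mathbb E_{x_t}(\langle\theta,x_t\rangle-\tau_t(x_t))^2$. For comparators $u_1,\dots,u_T\in\Theta$, the dynamic regret and path length are

$$
\mathbf{Reg}_T=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(u_t)\big),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.
$$

**Assumption 1** In each round, $Y_t=Y_t(W_t)$, the potential outcomes are independent of $W_t$ given $X_t$, and $\varepsilon<\Pr(W_t=1\mid X_t)<1-\varepsilon$ for a fixed $\varepsilon\in(0,1/2)$.

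**Assumption 2** $\Theta$ is the Euclidean unit ball of $\mathbb R^d$, $\|x_t\|\le1$, and $|y_t|\le1$.

This is a special case of the setting of Qin et al., so our lower bounds apply to their setting. Constants in upper bounds depend only on $\varepsilon$, and constants in lower bounds are absolute.

Put $\hat\tau_t=w_ty_t/p_t$. The surrogate loss $\hat f_t(\theta)=\frac12(\langle\theta,x_t\rangle-\hat\tau_t)^2$ is convex and $G$-Lipschitz on $\Theta$, with $G=1+1/\varepsilon$.

**Proposition 1** (Qin et al., 2024, Proposition 1) *For a fixed comparator $u_t$, the conditional expectation of $\hat f_t(\theta_t)-\hat f_t(u_t)$, given everything that precedes the $t$-th example, is $f_t(\theta_t)-f_t(u_t)$.*

**Definition 1** (*Regret profile*) For a method $\mathcal A$ and $P\in[1,T]$, let $R(\mathcal A,P)$ be the supremum of $\mathbb E[\mathbf{Reg}_T]$ over all environments and all fixed comparator sequences with $P_T\le P$.

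**Definition 2** (*$k$-vector method*) Let $k\ge1$. A deterministic $k$-vector method maps each history $(x_s,\hat\tau_s)_{s<t}$ to a subspace $S_t\subseteq\mathbb R^d$ and a parameter $\theta_t\in\Theta$ such that

$$
\dim S_t\le k,\qquad \theta_t\in S_t,\qquad S_{t+1}\subseteq S_t+\operatorname{span}\{x_t\}.
$$

Here $S_t$ is the span of the stored vectors. Every gradient of $\hat f_t$ is a multiple of $x_t$, and projection onto $\Theta$ is a rescaling. Hence ETHOS with $k$ base estimators is a $k$-vector method. The definition also permits data-dependent learning rates, restarts at the origin, copying and merging of estimators, and any rule for combining them. A momentum buffer counts as one vector. The following standard observation shows that the span condition holds for every coordinate-free method.

**Proposition 2** *Suppose the state of a deterministic method consists of $k$ vectors and any number of scalars. Suppose that applying an orthogonal map to the stored vectors and to $x_t$, with the scalars and $\hat\tau_t$ unchanged, applies the same map to the submitted and updated vectors. Then it is a $k$-vector method.*

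*Proof* Consider the reflection that fixes the span of the input vectors pointwise and negates its orthogonal complement. It leaves the inputs unchanged, so it fixes the outputs. The outputs therefore lie in that span. □

Definition 2 counts vectors. It excludes methods that quantize or rescale individual coordinates, and our results are not lower bounds on bits or on running time.

## 4 Proposed methods

Both methods are assembled from three standard components.

**Gradient descent.** Run projected gradient descent on the surrogate losses over an interval $I$, starting from the origin with learning rate $\eta$. Let $F_I(\eta)$ be its total surrogate loss. For comparators with path length $P_I$ on $I$, the analysis of Zinkevich (2003) gives

$$
F_I(\eta)-\sum_{t\in I}\hat f_t(u_t)\le\frac{1+4P_I}{2\eta}+\frac{\eta G^2|I|}{2}.\tag{2}
$$

**Exponential weighting.** To *aggregate* parameter sequences numbered $i=1,2,\dots$ over at most $L$ rounds, submit their exponentially weighted average, with initial weights proportional to $2^{-i}$ and step size $1/(G\sqrt L)$. The values of $\hat f_t$ on $\Theta$ lie in an interval of length $2G$. By the standard bound (Cesa-Bianchi & Lugosi, 2006, Chap. 2), the loss of the aggregate exceeds that of sequence $i$ by at most

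$$
G\sqrt L\,\big(i\ln2+\tfrac12\big)\le2iG\sqrt L.\tag{3}
$$

**Exp3.** With $n$ arms, $E$ plays, and rewards in $[0,1]$ fixed in advance, Exp3 has expected regret at most $3\sqrt{En\ln n}\le3n\sqrt E$ (Auer et al., 2002, Corollary 3.2).

Write $\eta_s=2^s/\sqrt T$ for $s=0,1,\dots$. The first method is ETHOS with a prescribed set of rates and, as in Zhang et al. (2018), nonuniform initial weights.

**Algorithm 1** Fixed-rate ensemble

> **Input:** a finite set $\mathcal H$ of positive learning rates.
>
> 1. Round each rate up to the grid $\{\eta_s\}$, remove duplicates, and sort in increasing order.
> 2. Run one gradient descent for each rate, and aggregate them over the $T$ rounds.

The second method divides the grid into groups of geometrically growing size and runs only two base estimators per group. The *scout* uses a rate sampled from the group. The *guard* uses a fixed rate above all rates in the group. By (2), the guard's regret bound on an epoch exceeds that of any slower rate by at most a known amount. The bandit algorithm that picks the scout's rate only needs to resolve differences up to that amount.

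Set $b_1=0$, $n_g=\lfloor b_g/2\rfloor+1$ and $b_{g+1}=b_g+n_g$. Let $N$ be the last index with $4^{b_N}\le T$. Since $b_2=1$ and $b_{g+1}\ge3b_g/2$, we have $N=O(\log\log T)$.

**Algorithm 2** Sampled ensemble

> Run the following for $g=1,\dots,N$ in parallel, and aggregate the $N$ outputs over the $T$ rounds.
>
> Set $L=\lceil T/4^{b_g}\rceil$, $\bar\eta=\eta_{b_{g+1}}$ and $M=\bar\eta G^2L/2$. Split the rounds into epochs of length $L$, the last possibly shorter. Start Exp3 with arms $\{\eta_s:b_g\le s<b_{g+1}\}$. In each epoch $I$:
>
> 1. Draw a rate $\eta_I$ from Exp3.
> 2. Start a scout with rate $\eta_I$ and a guard with rate $\bar\eta$, both at the origin.
> 3. Output their aggregate during $I$.
> 4. Give Exp3 the reward $r_I(\eta_I)/M$, where $r_I(\eta)=\min\{(F_I(\bar\eta)-F_I(\eta))_+,\,M\}$.

Algorithm 2 stores $2N$ vectors and $O(\log T)$ scalars. For each realization of its random choices, it is a $2N$-vector method.

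## 5 Theoretical guarantees

We begin with the upper bounds.

**Lemma 3** *Algorithm 1 is an $|\mathcal H|$-vector method with regret profile $O(\Phi_{\mathcal H}(P))$ for all $P\in[1,T]$.*

*Proof* Suppose $\eta\in\mathcal H$ is rounded to $\eta'$, the $i$-th smallest rate. Then $i\sqrt T\le2^{i-1}\sqrt T\le\eta'T$. By (2) and (3), the surrogate regret is $O(\eta'T+P/\eta')$. Moreover, $\eta'\ge\eta$, $\eta'T\le2\eta T+\sqrt T$, and $\sqrt T\le\eta T+P/\eta$. The surrogate regret is thus $O(\eta T+P/\eta)$. It is also at most $2GT$. Now apply Proposition 1. □

**Theorem 4** *In every non-reactive environment and for every comparator sequence, Algorithm 2 satisfies $\mathbb E[\mathbf{Reg}_T]=O(\sqrt{T(1+P_T)})$, using $O(\log\log T)$ base estimators.*

*Proof* The data are independent of the learner's random choices, so we condition on the data. Every $F_I(\eta)$ and $r_I(\eta)$ is then fixed.

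Take a grid rate $\eta\le1$. It is an arm of some group $g$. Write $b=b_g$ and $n=n_g$. This group has at most $4^b$ epochs, and

$$
L\le 2T/4^b,\qquad M\le G^22^{n-b}\sqrt T,\qquad 2^b\sqrt T\le\eta T.
$$

For every arm $\eta'$, the definition of the reward gives

$$
F_I(\bar\eta)-r_I(\eta')=\max\big\{\min\{F_I(\bar\eta),F_I(\eta')\},\ F_I(\bar\eta)-M\big\}.\tag{4}
$$

By (3) and (4), the loss of the group on epoch $I$ is at most $F_I(\bar\eta)-r_I(\eta_I)+4G\sqrt L$. The surrogate regret of Algorithm 2 is therefore at most

$$
\underbrace{2gG\sqrt T+4^b\cdot4G\sqrt L}_{\texttt{term(a)}}
+\underbrace{\sum_I\big(r_I(\eta)-r_I(\eta_I)\big)}_{\texttt{term(b)}}
+\underbrace{\sum_I\Big(F_I(\bar\eta)-r_I(\eta)-\sum_{t\in I}\hat f_t(u_t)\Big)}_{\texttt{term(c)}}.
$$

Since $g\le b+1\le2^b$, `term(a)` is at most $8G2^b\sqrt T\le8G\eta T$.

Since $n2^n\le2^{2n-1}\le2^{b+1}$, the Exp3 bound gives

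$$
\mathbb E[\texttt{term(b)}]\le3Mn2^b\le3G^2n2^n\sqrt T\le6G^2\eta T.
$$

For `term(c)`, (4) is at most $\max\{F_I(\eta),F_I(\bar\eta)-M\}$ when $\eta'=\eta$. Apply (2) to both entries. For the second, $M$ cancels the last term of (2), and $\bar\eta\ge\eta$. Each summand of `term(c)` is thus at most the right side of (2) at rate $\eta$. Hence

$$
\texttt{term(c)}\le\frac{4^b+4P_T}{2\eta}+\frac{\eta G^2T}2\le\frac{2P_T}\eta+G^2\eta T.
$$

The expected surrogate regret is $O(\eta T+P_T/\eta)$. Choose the largest grid rate not exceeding $\min\{1,\sqrt{(1+P_T)/T}\}$, recall that $P_T\le2T$, and apply Proposition 1. □

The proof uses only convexity, a gradient bound and a diameter bound. With adjusted constants, it applies to any convex Lipschitz losses on a bounded convex domain.

Our main result is a converse to Lemma 3.

**Theorem 5** *Let $m\ge k\ge1$ and $d\ge k+m+2$, and put $\delta=1-k/(m+1)$. For every deterministic $k$-vector method $\mathcal A$, there is a set $\mathcal H$ of at most $m$ learning rates such that*

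$$
R(\mathcal A,P)\ge\frac{\delta^{3/2}}{1024}\,\Phi_{\mathcal H}(P)\qquad\text{for all }P\in[1,T].
$$

*The bound holds even if only non-reactive environments are allowed. In particular, the whole regret profile of $\mathcal A$ is matched by Algorithm 1 with $k$ rates up to a factor $O(k^{3/2})$ when $d\ge2k+2$, and with $2k$ rates up to a constant when $d\ge3k+2$.*

For example, take $k=m=1$. If a single estimator has regret $O(\sqrt T)$ at path length one, its implicit rate is $O(T^{-1/2})$. It then has regret $\Omega(\min\{T,P\sqrt T\})$ at path length $P$, however it adapts its learning rate. The general trade-off is as follows.

**Corollary 6** *Let $d\ge3k+2$ and $\kappa=T^{1/(4k+2)}$. There are constants $c,C>0$ such that, with the infimum taken over deterministic $k$-vector methods,*

$$
\frac{c\,\kappa}{\min\{k+1,\ 2+\ln\kappa\}^{3/2}}\ \le\ \inf_{\mathcal A}\sup_{1\le P\le T}\frac{R(\mathcal A,P)}{\sqrt{TP}}\ \le\ C\kappa .
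$$

*Proof* With $z=\sqrt{P/T}\in[T^{-1/2},1]$,

$$
\frac{\Phi_{\mathcal H}(P)}{\sqrt{TP}}=\min\Big\{\frac1z,\ \min_{\eta\in\mathcal H}\Big(\frac\eta z+\frac z\eta\Big)\Big\}.\tag{5}
$$

For $\mathcal H=\{\kappa^{-2},\kappa^{-4},\dots,\kappa^{-2k}\}$, every $z$ is either at least $1/\kappa$ or within a factor $\kappa$ of a rate. So (5) is at most $2\kappa$, and Lemma 3 gives the upper bound.

Conversely, suppose $|\mathcal H|\le m$ and (5) is at most $K$ for all $z$. Then $[T^{-1/2},1]$ is covered by $[1/K,1]$ and the intervals $[\eta/K,\eta K]$ for $\eta\in\mathcal H$. Comparing logarithmic lengths gives

$$
K\ge T^{1/(4m+2)}.\tag{6}
$$

Theorem 5 with $m=k$ now gives the lower bound with denominator $(k+1)^{3/2}$. For the other denominator, put $\beta=1+\ln\kappa$ and $m=k+\lfloor k/\beta\rfloor\le2k$. Then $\delta\ge1/(\beta+1)$ and $T^{1/(4m+2)}\ge\kappa^{\beta/(\beta+1)}\ge\kappa/e$. □

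*Remark 1* One, two and three stored vectors cost factors of order $T^{1/6}$, $T^{1/10}$ and $T^{1/14}$. A constant factor requires $k=\Omega(\min\{d,\log T\})$. This many vectors also suffice, by Lemma 3 and because every method stores at most $d$ independent vectors.

To prove Theorem 5, we measure how much signal an environment can send past the method unnoticed. Fix $\mathcal A$, and let $T_0$ be the largest power of two not exceeding $T$. For a power of two $\ell\le T_0$, the *$\ell$-blocks* are the consecutive intervals of length $\ell$ that partition $\{1,\dots,T_0\}$.

**Definition 3** (*Missed signal*) An *$\ell$-witness* consists of:

- unit vectors $x_1,\dots,x_{T_0}$ such that $x_t\perp S_t$ for all $t$ when $\mathcal A$ is run on the examples $(x_t,\hat\tau_t)=(x_t,1)$;
- for each $\ell$-block $B$, a unit vector $v_B$ and a possibly empty initial segment $I_B$ of $B$, such that $\langle v_B,x_t\rangle\ge0$ for $t\in I_B$.

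Its value is $T_0^{-1}\sum_B\sum_{t\in I_B}\langle v_B,x_t\rangle$. Let $\rho(\ell)$ be the supremum of these values.

Halving the blocks of a witness gives a witness of the same value, so $\rho$ is nonincreasing in $\ell$. The next lemma says that $\rho$ cannot be small at more than $k$ well-separated scales.

**Lemma 7** *(i) If $d\ge k+2$, then $\rho(\ell)\ge1/(3\sqrt\ell)$ for every power of two $\ell\le T_0$.*

*(ii) Let $n>k$, $d\ge k+n+1$ and $\delta=1-k/n$. Let $\ell_1\le\dots\le\ell_n\le T_0$ be powers of two, and let $a_1,\dots,a_n>0$ satisfy*

$$
a_1\le\tfrac12,\qquad a_{i+1}\le\frac{a_i}4,\qquad \ell_i\,a_i\,a_{i+1}\le\frac\delta{256}\qquad(1\le i<n).\tag{7}
$$

*Then $\rho(\ell_i)\ge\delta a_i/2$ for some $i$.*

The environment will send $n$ signals at once and pause each signal while the method has captured it. With $k$ dimensions, the method can capture more than $k$ signals only by mixing them. Mixing a fast signal with a slow one erodes the slow one faster than it is supplied, so it can happen only rarely.

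*Proof* **The construction.** Let $\Pi_t$ be the orthogonal projection onto $S_t$. The environment has channels $1,\dots,n$, each either *live* or *retired*. Each live channel $i$ holds a vector $v_i$, and these vectors are orthonormal. For live channels, put

$$
\Gamma_t(i,j)=\langle v_i,\Pi_tv_j\rangle.
$$

This matrix is positive semidefinite and has rank at most $k$. In round $t$, the environment takes four steps.

1. Every channel $i$ for which $t$ begins an $\ell_i$-block becomes live and replaces $v_i$. The new vectors are orthonormal, and orthogonal to $S_t$ and to the other live vectors. This is possible because $d\ge k+n$.
2. Simultaneously, every live channel $i$ is retired if some live $j>i$ has $|\Gamma_t(i,j)|>2^{-(j-i)}/16$. The remaining channels are *live in round $t$*.
3. A channel live in round $t$ is *paused* if $\Gamma_t(i,i)\ge1/8$, and *active* otherwise. Set $z_t(i)=0$ if it is paused and $z_t(i)=a_i$ if it is active.
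4. Choose a unit vector $x_t\perp S_t$ with $\langle v_i,x_t\rangle=z_t(i)$ for every channel live in round $t$.

**The last step is feasible.** Suppose it was feasible in all rounds $r<t$. Then $\Pi_r+x_rx_r^\top$ is the projection onto $S_r+\operatorname{span}\{x_r\}$, which contains $S_{r+1}$. Hence

$$
\Delta_r\triangleq\Pi_r+x_rx_r^\top-\Pi_{r+1}\succeq0.
$$

(If $r=T$, take $\Pi_{T+1}=0$.) For channels $i,j$ live in round $r$,

$$
\langle v_i,\Pi_{r+1}v_j\rangle=\Gamma_r(i,j)+z_r(i)z_r(j)-\langle v_i,\Delta_rv_j\rangle.\tag{8}
$$

A diagonal entry starts at zero. By (8), it can grow only when it is below $1/8$, and then by at most $a_i^2\le1/4$. So all diagonal entries are at most $3/8$. After step 2, the absolute off-diagonal entries in any row sum to less than $2\sum_{q\ge1}2^{-q}/16=1/8$. Therefore $\|\Gamma_t\|_{\rm op}\le1/2$.

Let $V$ have the live vectors as its columns, and put

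$$
x^0=(\mathrm{Id}-\Pi_t)V(\mathrm{Id}-\Gamma_t)^{-1}z_t.
$$

Since $V^\top(\mathrm{Id}-\Pi_t)V=\mathrm{Id}-\Gamma_t$, we have $x^0\perp S_t$, $V^\top x^0=z_t$, and

$$
\|x^0\|^2=z_t^\top(\mathrm{Id}-\Gamma_t)^{-1}z_t\le2\sum_ia_i^2<1.
$$

Because $d\ge k+n+1$, some unit vector is orthogonal to $S_t$ and to all live vectors. Adding a suitable multiple of it to $x^0$ gives $x_t$.

**At most $k$ channels are paused in any round.** The principal submatrix of $\Gamma_t$ on the paused channels has diagonal entries at least $1/8$ and absolute off-diagonal row sums below $1/8$. It is strictly diagonally dominant, hence nonsingular. Its size is therefore at most the rank of $\Gamma_t$, which is at most $k$.

**Retirement is rare.** Put $o_r(j)=\langle v_j,\Delta_rv_j\rangle\ge0$ if $j$ is live in round $r$, and $o_r(j)=0$ otherwise. The live rounds of channel $j$ form an initial segment of each $\ell_j$-block $B'$. Summing the diagonal case of (8) over this segment, and then over the blocks, gives

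$$
\sum_{r\in B'}o_r(j)\le\ell_ja_j^2,\qquad\sum_{r=1}^{T_0}o_r(j)\le T_0a_j^2.\tag{9}
$$

Suppose $i$ is retired in round $t$ because of $j>i$. Let $B$ be the $\ell_i$-block containing $t$, and let $s$ be its first round. The block $B$ lies inside one $\ell_j$-block. Both channels were therefore live, with their current vectors, in rounds $s,\dots,t-1$. Also $\Gamma_s(i,j)=0$, because $v_i\perp S_s$.

Since $\Delta_r\succeq0$, we have $|\langle v_i,\Delta_rv_j\rangle|\le\sqrt{o_r(i)o_r(j)}$. Sum (8) over $r=s,\dots,t-1$, apply the Cauchy–Schwarz inequality, and use (9) for channel $i$. This gives

$$
\frac{2^{-(j-i)}}{16}<|\Gamma_t(i,j)|\le U_{ij}(B)\triangleq\ell_ia_ia_j+\Big(\ell_ia_i^2\sum_{r\in B}o_r(j)\Big)^{1/2}.
$$

By (9), the average of $\sum_{r\in B}o_r(j)$ over all $\ell_i$-blocks $B$ is at most $\ell_ia_j^2$. By Jensen's inequality and (7), the average of $U_{ij}(B)$ is at most

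$$
2\ell_ia_ia_j\le8\cdot4^{-(j-i)}\ell_ia_ia_{i+1}\le\frac{\delta}{32}\,4^{-(j-i)}.
$$

By Markov's inequality, $j$ causes the retirement of $i$ in at most a fraction $2^{-(j-i)}\delta/2$ of the $\ell_i$-blocks. Summing over $j>i$, channel $i$ is retired for at most $\delta T_0/2$ rounds.

**Counting active rounds.** Let $N_i$ be the number of rounds in which channel $i$ is active. In each round, a channel is active, paused or retired. Hence

$$
\sum_{i=1}^nN_i\ge nT_0-kT_0-\frac{n\delta T_0}2=\frac{n\delta T_0}2.\tag{10}
$$

Some channel has $N_i\ge\delta T_0/2$. Its vectors and live segments form an $\ell_i$-witness of value $a_iN_i/T_0$, which proves (ii).

For (i), run the construction with a single channel, with $\ell_1=\ell$ and $a_1=1/(3\sqrt\ell)$. The feasibility argument is unchanged. The channel is never retired. It is never paused either, because (8) keeps its diagonal entry at most $\ell a_1^2=1/9$. □

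We now extract the learning rates. Each scale has an interval of rates that would match the method there, and Lemma 7 limits how many of these intervals can be disjoint.

**Lemma 8** *Under the assumptions of Theorem 5, there is a nonempty set $\mathcal H$ of at most $m$ positive numbers such that, for every power of two $\ell\le T_0$,*

$$
\rho(\ell)\ge\frac{\delta^{3/2}}{128}\min\Big\{1,\ \min_{\eta\in\mathcal H}\Big(\eta+\frac1{\eta\ell}\Big)\Big\}.\tag{11}
$$

*Proof* Put $\lambda=64\delta^{-3/2}$. If $\lambda\rho(\ell)\ge1$, then (11) holds for any $\mathcal H$. To every other $\ell$, assign the interval

$$
J_\ell=\Big[\frac1{\lambda\ell\rho(\ell)},\ \lambda\rho(\ell)\Big].
$$

By Lemma 7(i), its right endpoint is at least $\lambda^2/9\ge4$ times its left endpoint.

Suppose $n=m+1$ of these intervals are pairwise disjoint. List them from right to left as $J_{\ell_1},\dots,J_{\ell_n}$, and write $\rho_i=\rho(\ell_i)$. Then

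$$
\lambda\rho_{i+1}<\frac1{\lambda\ell_i\rho_i}\le\frac{\lambda\rho_i}4.
$$

Since $\rho$ is nonincreasing, $\ell_1<\dots<\ell_n$. Put $a_i=4\rho_i/\delta$. We have $a_1<4/(\lambda\delta)\le1/2$, $a_{i+1}\le a_i/4$, and

$$
\ell_ia_ia_{i+1}<\frac{16}{\delta^2\lambda^2}=\frac\delta{256}.
$$

Lemma 7(ii) now gives $\rho_i\ge2\rho_i$ for some $i$, which contradicts $\rho_i>0$.

So at most $m$ of the intervals are pairwise disjoint, and the classical greedy argument finds at most $m$ points that meet them all. Repeatedly choose the smallest remaining right endpoint and delete the intervals containing it. The intervals that supply the chosen points are pairwise disjoint, so there are at most $m$ such points.

Let $\mathcal H$ be the set of chosen points, or $\{1\}$ if there are no intervals. Any $\eta\in J_\ell$ satisfies $\eta+1/(\eta\ell)\le2\lambda\rho(\ell)$, which gives (11). □

*Proof of Theorem 5* Take $\mathcal H$ from Lemma 8. Given $P\in[1,T]$, let $\ell$ be the smallest power of two with $\ell\ge2T_0/(1+P)$. Since $1\le2T_0/(1+P)\le T_0$, we have $\ell\le T_0$ and $T_0/\ell\ge P/4$.

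Take an $\ell$-witness of value $r$. For $t\le T_0$, let $\mathcal D_t$ put all covariate mass on $x_t$, assign treatment by a fair coin, and set $Y_t(w)=w/2$. For $t>T_0$, do the same with $x_t=0$. This environment is fixed in advance and satisfies Assumptions 1 and 2. In it, $\hat\tau_t=\tau_t(x_t)=1$ always. So $\mathcal A$ behaves as in the witness, and $\langle\theta_t,x_t\rangle=0$ in every round.

Let $u_t=v_B$ for $t\in I_B$, and $u_t=0$ otherwise. The path length is at most $2T_0/\ell-1\le P$. Writing $\zeta_t=\langle u_t,x_t\rangle\in[0,1]$, we have

$$
f_t(\theta_t)-f_t(u_t)=\tfrac12-\tfrac12(1-\zeta_t)^2\ge\tfrac12\zeta_t.\tag{12}
$$

The regret is thus at least $T_0r/2$. Taking the supremum over witnesses and using (11) with $T_0\ge T/2$ gives

$$
R(\mathcal A,P)\ge\frac{\delta^{3/2}}{256}\min\Big\{T_0,\ \min_{\eta\in\mathcal H}\Big(\eta T_0+\frac{T_0}{\eta\ell}\Big)\Big\}\ge\frac{\delta^{3/2}}{1024}\Phi_{\mathcal H}(P).
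$$

The last assertion follows from Lemma 3, since $\delta=1/(k+1)$ for $m=k$ and $\delta>1/2$ for $m=2k$. □

*Remark 2* Inequality (10) holds path by path whenever the environment can observe $S_t$. Defining $\rho$ through expected values, the lower bound extends to randomized methods and to methods that use $w_t,y_t,p_t$ separately, provided the environment sees the stored vectors and the comparators are chosen in hindsight. The gain in Theorem 4 therefore depends on the environment not responding to the sampled rates.

## 6 Other performance measures

Lemma 8 concerns only the stored subspaces, so it applies to other losses and other notions of regret. We first consider interval regret, the regret against a fixed comparator on an interval of rounds.

**Corollary 9** *Let $d\ge3k+2$, $A\ge1$ and $0<\alpha<1$. Suppose a deterministic $k$-vector method has regret at most $A|I|^{(1+\alpha)/2}$ on every interval $I$, either for online HTE estimation or for the linear losses $-\langle\theta,x_t\rangle$. Then, with $b=2\ln(4096A)$,*

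$$
(2k+1)\ln\frac{1+\alpha}{1-\alpha}\ge\ln\Big(1+\frac{\alpha\ln T}b\Big).
$$

*Proof* Apply Lemma 8 with $m=2k$. Given a real $\ell\in[1,T]$, let $\ell'$ be the largest power of two not exceeding it. Take an $\ell'$-witness of value at least $\rho(\ell')/2$. By (12), one of its segments $I_B$ has regret at least $\ell'\rho(\ell')/4$ against $v_B$. The same holds for the linear losses. Hence

$$
\min\Big\{\ell,\ \min_{\eta\in\mathcal H}\Big(\eta\ell+\frac1\eta\Big)\Big\}\le4096A\,\ell^{(1+\alpha)/2}.
$$

With $y=\ln\ell$, this implies $|y-h|\le b+\alpha y$ for some $h\in\{0\}\cup\{2\ln(1/\eta):\eta\in\mathcal H\}$. There are at most $2k+1$ such values of $h$.

If $y<y'$ share the same $h$, then $y'-y\le2b+\alpha(y+y')$, which rearranges to

$$
\frac{b+\alpha y'}{b+\alpha y}\le\frac{1+\alpha}{1-\alpha}.
$$

As $y$ ranges over $[0,\ln T]$, the quantity $\ln(b+\alpha y)$ ranges over an interval of length $\ln(1+\alpha\ln T/b)$. This interval is covered by $2k+1$ sets of diameter at most $\ln\frac{1+\alpha}{1-\alpha}$. □

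For polylogarithmic $A$ and fixed $\alpha\le1/2$, this gives $k=\Omega(\alpha^{-1}\log\log T)$ as $T\to\infty$, matching Lu and Hazan (2022). Letting $\alpha\to0$ shows that regret $\sqrt{|I|}\operatorname{polylog}T$ on all intervals requires $k=\Omega(\log T/\log\log T)$.

Strong convexity allows dynamic regret $1+T^{1/3}P_T^{2/3}$ up to logarithmic and dimension-dependent factors (Baby & Wang, 2022; Wang et al., 2026). It does not remove the need for an ensemble.

**Corollary 10** *Let $T$ be a power of two and $d\ge3k+2$. For every deterministic $k$-vector method, there are losses $\frac12\|\theta-x_t\|^2$ with $\|x_t\|=1$, and comparators in $\Theta$, for which the dynamic regret is*

$$
\Omega\Big(T^{2/(12k+3)}\big(1+T^{1/3}P_T^{2/3}\big)\Big).
$$

*Proof* Put $K=T^{1/(8k+2)}$ and apply Lemma 8 with $m=2k$. It bounds $\sqrt\ell\,\rho(\ell)$ below by a constant times (5) at $z=\ell^{-1/2}$. Restricting to powers of two changes the maximum of (5) by a factor of at most $\sqrt2$. So by (6), for some $\ell$ there is an $\ell$-witness of value $r\le1$ with $r^2\ell=\Omega(K^2)$.

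Use the comparators $u_t=rv_B$ on $I_B$ and $u_t=0$ elsewhere. The learner loses at least $1/2$ per round, so its regret is at least $r^2T-r^2T/2=r^2T/2$. Also $P_T\le2rT/\ell$, which gives

$$
T^{1/3}P_T^{2/3}\le\frac{2r^2T}{(r^2\ell)^{2/3}}.
$$

Together with $r^2T\ge r^2\ell=\Omega(K^{4/3})$, this shows that the regret is $\Omega(K^{4/3}(1+T^{1/3}P_T^{2/3}))$. □

## 7 Conclusion

Among deterministic methods that store $k$ vectors and update them linearly, an ensemble of fixed-rate gradient descents is essentially the best possible design at every speed of environmental change. The price of using $k$ base estimators is $T^{1/(4k+2)}$, so the logarithmic ensemble of ETHOS cannot be reduced within this class. Randomization lowers the sufficient size to $O(\log\log T)$ when the environment does not react to the learner.

Two questions about randomized methods remain open. We have not shown that $\log\log T$ base estimators are necessary in non-reactive environments. We also do not know whether Theorem 5 extends to randomized methods when the environment sees the submitted estimators but not the stored vectors.

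## References

Abernethy, J., Bartlett, P. L., Rakhlin, A., & Tewari, A. (2008). Optimal strategies and minimax lower bounds for online convex games. In *Proceedings of the 21st conference on learning theory*.

Arjevani, Y., Shalev-Shwartz, S., & Shamir, O. (2016). On lower and upper bounds in smooth and strongly convex optimization. *Journal of Machine Learning Research, 17*.

Asgari, K. (2026). Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing, 32*(1), 48–77.

Baby, D., & Wang, Y. X. (2022). Optimal dynamic regret in proper online learning with strongly convex losses and beyond. In *Proceedings of the 25th international conference on artificial intelligence and statistics*.

Cesa-Bianchi, N., & Lugosi, G. (2006). *Prediction, learning, and games*. Cambridge University Press.

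Cheung, W. C., Simchi-Levi, D., & Zhu, R. (2019). Learning to optimize under non-stationarity. In *Proceedings of the 22nd international conference on artificial intelligence and statistics*, pp. 1079–1087.

Cutkosky, A. (2020). Parameter-free, dynamic, and strongly-adaptive online learning. In *Proceedings of the 37th international conference on machine learning*.

Daniely, A., Gonen, A., & Shalev-Shwartz, S. (2015). Strongly adaptive online learning. In *Proceedings of the 32nd international conference on machine learning*.

Dekel, O., Shalev-Shwartz, S., & Singer, Y. (2008). The Forgetron: A kernel-based perceptron on a budget. *SIAM Journal on Computing, 37*(5), 1342–1372.

Hazan, E., & Seshadhri, C. (2009). Efficient learning algorithms for changing environments. In *Proceedings of the 26th international conference on machine learning*.

Jacobsen, A., & Cutkosky, A. (2022). Parameter-free mirror descent. In *Proceedings of the 35th conference on learning theory*.

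Lu, Z., & Hazan, E. (2022). On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646.

Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Kluwer.

Peng, B., & Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.

Qin, T., Li, L. F., Wang, T. Z., & Zhou, Z. H. (2024). Tracking treatment effect heterogeneity in evolving environments. *Machine Learning, 113*, 3653–3673.

Wang, Y. H., Zhao, P., & Zhou, Z. H. (2026). On the relation between interval regret and dynamic regret. arXiv:2609.34423.

Warmuth, M. K., & Vishwanathan, S. V. N. (2005). Leaving the span. In *Proceedings of the 18th conference on learning theory*.

Zhang, L., Lu, S., & Zhou, Z. H. (2018). Adaptive online learning in dynamic environments. In *Advances in neural information processing systems 31*, pp. 1330–1340.

Zhao, P., Xie, Y. F., Zhang, L., & Zhou, Z. H. (2025). Efficient methods for non-stationary online learning. *Journal of Machine Learning Research, 26*.

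Zhao, P., Zhang, Y. J., Zhang, L., & Zhou, Z. H. (2024). Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization. *Journal of Machine Learning Research, 25*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th international conference on machine learning*, pp. 928–936.
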